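# Minimax Prediction in Reversible Functional Linear (Auto)regression with Unpaired Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax rate of prediction in the linear regression of a curve on a curve, and in the ARH(1) model, when the kernel has mixed Sobolev smoothness $p_1$ in the argument of the predictor and $p_2$ in that of the response. The curves are bounded or Gaussian, and the errors are martingale differences. From $n$ pairs alone the rate is $n^{-(2p_1+1)/(2p_1+2)}$ for every $p_2$, even for reversible processes. If the cross-covariance is symmetric, $p_2>p_1+1$, and $N$ independent unpaired curves are also observed, the rate becomes
$$n^{-(p_1+p_2)/(p_1+p_2+1)}+(n+N)^{-(2p_1+1)/(2p_1+2)}.$$
Matching bounds are also proved for every size of departure from symmetry. No mixing condition and no condition on the eigenfunctions of the covariance is used.

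*Key words:* Functional response, ARH(1), reversibility, minimax lower bound, penalized least squares, semi-supervised prediction.

## 1 Introduction

When one curve is predicted from another, the unknown coefficient is a surface, and it can be smoothed in two directions. Prchal and Sarda [1] do so with tensor product splines in the model
$$Y_i(t)=\int_0^1X_i(s)\beta(s,t)\,ds+\varepsilon_i(t). \tag{1}$$
They treat independent pairs together with the autoregression $Y_i=X_{i+1}$ of Bosq [2], prove consistency of prediction, and ask for optimal rates.

Their regularity condition gives $\beta$ mixed derivatives of order $p_1$ in $s$ and $p_2$ in $t$, and their argument proceeds as if these orders could be added. The order of the penalty may reach $p_1+p_2$, and the approximation error with $k_1$ and $k_2$ knots is taken to be $O(k_1^{-p_1}k_2^{-p_2})$. That bound cannot hold in general, as kernels not depending on $t$ show. It nevertheless raises a question: can smoothness in $t$ ever make up for a lack of smoothness in $s$?

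Later work suggests that it cannot. For a scalar response, optimal prediction rates are due to Crambes et al. [3] and Cai and Yuan [4]. Functional responses are treated by Crambes and Mas [5] and Sun et al. [6], and Imaizumi and Kato [7] find an optimal estimation rate that does not depend on the smoothness in $t$. Dette and Tang [8] prove optimality of the thin plate estimator when the errors are white noise rather than square integrable curves. For an autoregression observed along one trajectory, matching bounds were recently obtained by Mas and Roche [9].

We show that the orders do add when the process is reversible and enough is known about its marginal law. To see why, take $\beta(s,t)=b(s)g(t)$ and let $\Gamma$ be the covariance operator of $X_i$. Symmetry of the cross-covariance means that $\Gamma b$ is proportional to $g$. The prediction norm $\langle\Gamma b,b\rangle$ then pairs a function of smoothness $p_2$ with one of smoothness $p_1$. To exploit this, one must know $\Gamma$ more accurately than $n$ curves allow. We therefore admit $N$ additional unpaired curves, such as isolated records of the process, and find the minimax rate as a function of $n$, $N$ and a bound $\delta$ on the asymmetry.

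Reversibility and knowledge of the marginal law are known to affect asymptotic variances for Markov chains; see Greenwood and Wefelmeyer [10] and Kessler et al. [11]. They are combined in molecular simulation by Trendelkamp-Schroer and Noé [12]. The idea that unpaired predictors help when the backward relation is the simple one appears in Schölkopf et al. [13]. To our knowledge, the change of rate found here and the corresponding lower bounds are new. The baseline rate, denoted $r_0$ below, is the scalar-response rate of [3].

Section 2 states the assumptions and Section 3 constructs the predictor. The results are in Section 4, and their proofs are in the Appendix.

## 2 The model

### 2.1 Regression and autoregression

Let $H=L^2[0,1]$, and let $(X_i,Y_i)_{i\in\mathbb Z}$ be a centered, strictly stationary sequence in $H\times H$. Write (1) as $Y_i=\rho X_i+\varepsilon_i$. We assume $\mathsf E(\varepsilon_i\mid\mathcal F_i)=0$, where $\mathcal F_i$ is generated by $X_i$ and the earlier pairs. In the *regression* setting the pairs are independent. In the *autoregressive* setting $Y_i=X_{i+1}$.

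The operator $\Gamma f=\mathsf E\langle X_1,f\rangle X_1$ is assumed injective, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The cross-covariance operator is $\Delta f=\mathsf E\langle X_1,f\rangle Y_1$, so that $\Delta=\rho\Gamma$.

Fix an integer $\bar p$ and an orthonormal basis $(\psi_j)$ of $H$ such that
$$\|f\|_m^2=\sum_j j^{2m}\langle f,\psi_j\rangle^2$$
defines a norm equivalent to that of the Sobolev space $H^m$ for $0\le m\le\bar p$. Sufficiently regular wavelets on the interval [14] have this property. Let $1\le p_1,p_2\le\bar p$ be integers and let $a\ge1$. Our conditions are the following.

**(A.1)** Either $\|X_i\|,\|Y_i\|\le1$ a.s. (the *bounded case*), or the sequence is Gaussian with $\mathsf E\|X_i\|^2,\mathsf E\|Y_i\|^2\le1$ (the *Gaussian case*).

**(A.2)** $\displaystyle\sum_{j,k}j^{2p_1}k^{2p_2}\langle\rho\psi_j,\psi_k\rangle^2\le1$.

**(A.3)** $\displaystyle\sum_{j\ge k}\lambda_j\le k^{1-a}$ for all $k\ge1$.

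Condition (A.2) describes a ball of the space in condition (C.2) of [1]. For $a=1$, condition (A.3) follows from (A.1).

In both cases of (A.1) we have $\mathsf E\exp(\|X_1\|^2/4)\le\sqrt2$ and
$$\mathsf E(\|\varepsilon_i\|^2\mid\mathcal F_i)\le1,\qquad \mathsf E\|X_1\|^2\mathbf 1\{\|X_1\|^2>x\}\le12e^{-x/8}. \tag{2}$$

### 2.2 Reversibility

Let $S$ be either the identity or the reflection $Sf(t)=f(1-t)$. For $0\le\delta\le2$ we assume

**(A.4)** $\|\Delta^*-S\Delta S\|_{\rm HS}\le\delta$.

Since $\|\Delta\|_{\rm HS}\le1$, the value $\delta=2$ imposes no restriction.

For $S=I$, the value $\delta=0$ covers exchangeable pairs and reversible processes. For the reflection, it covers consecutive segments of a continuous time process whose covariance satisfies $c(u,v)=c(u+1,v+1)=c(-u,-v)$. Every stationary covariance has this property.

### 2.3 Observations and risk

We observe $(X_i,Y_i)$ for $1\le i\le n$, the curve $X_{n+1}$, and $N$ independent copies $\widetilde X_1,\dots,\widetilde X_N$ of $X_1$, independent of the sequence. Both $N=0$ and $N=\infty$ are allowed; in the latter case the marginal law is known.

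Fix one of the two settings, one case of (A.1) and one choice of $S$, and put
$$\mathcal R(n,N,\delta)=\inf_{\widehat Y}\ \sup\ \mathsf E\|\widehat Y-\rho X_{n+1}\|^2 .$$
The infimum is over all measurable functions of the observations, and the supremum is over all laws satisfying (A.1)–(A.4). For a plug-in predictor, this loss is the prediction error studied in Theorems 2 and 3 of [1].

## 3 Penalized estimator

Let $1/n\le\tau\le1$, and let $f_1,\dots,f_d\in H$ satisfy
$$\sum_j\langle x,f_j\rangle^2\le\|x\|^2,\qquad x\in H. \tag{3}$$
Put $z_i=(\langle X_i,f_j\rangle)_{j\le d}$ and $A=(n+1)\tau$. Let $\widehat\Theta_i:\mathbb R^d\to H$ minimize
$$\mathcal L_i(\Theta)=\sum_{l=1}^i\|Y_l-\Theta z_l\|^2+A\|\Theta\|_{\rm HS}^2$$
over linear maps, and consider the sequential rule
$$\widehat Y_i=\widehat\Theta_{i-1}z_i\,\mathbf 1\{\|X_i\|^2\le A\}. \tag{4}$$
In the bounded case the indicator equals one.

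To predict at time $n+1$, apply the rule to $X_{n+1}$ and the last $l$ pairs, for each $l=0,\dots,n$. Let $\overline Y$ be the mean of these $n+1$ predictions. By convexity and stationarity,
$$\mathsf E\|\overline Y-\rho X_{n+1}\|^2\le\overline R:=\frac1{n+1}\sum_{i=1}^{n+1}\mathsf E\|\widehat Y_i-\rho X_i\|^2. \tag{5}$$
This holds for any sequential rule. Han et al. [15] use the same averaging for Markov chains.

It remains to choose the $f_j$. Let $D=\lceil\tau^{-1/(2p_1)}\rceil$. Identify the span of $\psi_1,\dots,\psi_D$ with $\mathbb R^D$, let $\Pi$ be the projection onto it, and put $P=\operatorname{diag}(j^{2p_1})_{j\le D}$.

**Basis I.** Take $f_j=j^{-p_1}\psi_j$ for $j\le D$. This gives an ordinary roughness penalty in $s$.

**Basis II.** For $N\ge1$, set
$$\widehat\Gamma=\frac1N\sum_{i=1}^N(\Pi\widetilde X_i)(\Pi\widetilde X_i)',\qquad G=\widehat\Gamma+\tau P,\qquad Q=P+GW^2G,$$
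where $W=\operatorname{diag}(w_j)$ and $w_j=\min(j^{p_2},1/\delta)$. For $N=\infty$, take $\widehat\Gamma=\Pi\Gamma\Pi$. Solve the generalized eigenproblem
$$Gf_j=\theta_jQf_j,\qquad f_j'Qf_k=\mathbf 1\{j=k\},\qquad\theta_1\ge\theta_2\ge\cdots,$$
and keep the first $d=\min(\lceil n\tau\rceil,D)$ vectors. Condition (3) holds because $Q\succeq I$.

The penalty $Q$ charges both the roughness of a function and the roughness of its image under the estimated covariance.

## 4 Rates of convergence

Write $\nu=2p_1+a$ and $p=p_1+p_2$, and define
$$r_0=n^{-\frac{\nu}{\nu+1}},\qquad r_1=n^{-\frac{p}{p+1}},\qquad r_2=(\delta n^{-p_1})^{\frac1{p_1+1}},\qquad r_3=N^{-\frac{\nu}{\nu+1}},$$
$$r=\min\{r_0,\ r_1+r_2+r_3\}.$$
Here $r_3=\infty$ if $N=0$. Except in Theorem 3, the positive constants $c,C$ depend only on $a$, $\bar p$ and the basis $(\psi_j)$.

Theorems 1 and 2 hold in both settings, in both cases of (A.1) and for both choices of $S$.

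**Theorem 1.** *For all $n\ge1$, $0\le N\le\infty$ and $0\le\delta\le2$,*
$$\mathcal R(n,N,\delta)\ge c\,r.$$

**Theorem 2.** *Take $\tau=r$, with Basis I if $r=r_0$ and Basis II otherwise. Under (A.1)–(A.4),*
$$\mathsf E\|\overline Y-\rho X_{n+1}\|^2\le C\,r.$$
*In the bounded case, the same bound is attained by a single predictor that does not depend on $\delta$, $a$ or $p_1,p_2\le\bar p$.*

Thus $\mathcal R\asymp r$. Comparing the terms of $r$ gives the following statement, in which $N$ and $\delta$ may depend on $n$.

**Corollary.** *Let $a=1$ and $n\to\infty$. Then $\mathcal R=o\big(n^{-(2p_1+1)/(2p_1+2)}\big)$ if and only if*
$$p_2>p_1+1,\qquad N/n\to\infty,\qquad\delta\sqrt n\to0.$$
*When $p_2>p_1+1$, we have $\mathcal R\asymp n^{-p/(p+1)}$ if and only if*
$$N\gtrsim n^{\frac{p}{p+1}\cdot\frac{2p_1+2}{2p_1+1}}\qquad\text{and}\qquad\delta\lesssim n^{-\frac{p_2}{p+1}}.$$

So smoothness in $t$, unpaired curves and approximate symmetry are all needed, and no two of them suffice. For example, let $p_1=1$ and $p_2=5$. A reversible trajectory alone gives $n^{-3/4}$. An unrestricted process with known marginal law also gives $n^{-3/4}$. A reversible trajectory with $n^{8/7}$ unpaired curves gives $n^{-6/7}$, and further curves do not improve this rate.

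The next result describes what happens at one given covariance. Let $\mathcal H_\Gamma$ be the Hilbert space of $b\in H^{p_1}$ such that $\Gamma b\in H^{p_2}$, with squared norm $\|b\|_{p_1}^2+\|\Gamma b\|_{p_2}^2$. The quadratic form $\langle\Gamma b,b\rangle$ is compact on this space. Denote its eigenvalues by $\vartheta_1\ge\vartheta_2\ge\cdots$.

**Theorem 3.** *Let $\Gamma$ be known and injective, with trace at most one, and suppose that $\vartheta_j\asymp j^{-\sigma}$. In either setting, the minimax risk over Gaussian laws with this covariance that satisfy (A.1), (A.2) and $\Delta=\Delta^*$ is of order $n^{-\sigma/(\sigma+1)}$. The constants may depend on $\Gamma$.*

If $\Gamma\psi_j=c\,j^{-\alpha}\psi_j$ with $\alpha>1$, then $\vartheta_j\asymp j^{-\alpha}/(j^{2p_1}+j^{2p_2-2\alpha})$, so
$$\sigma=\max(2p_1+\alpha,\ 2p_2-\alpha).$$
When $p_2>p_1+1$, the rate is therefore not monotone in the smoothness of the curves. It is worst at $\alpha=p_2-p_1$, where $\sigma=p_1+p_2$. Below that value, rougher curves give a faster rate.

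## 5 Final remarks

The bounded regression examples in the proof of Theorem 1 satisfy all the model conditions of Theorem 2 in [1]. Taking $N=0$ and $a=1$, no choice of knots or penalty can give that estimator a uniform rate better than $n^{-(2p_1+1)/(2p_1+2)}$, however large $p_2$ is.

Our autoregressive examples are either Gaussian with independent innovations, or bounded with martingale difference innovations. The upper bound covers processes that are both bounded and driven by independent innovations, but we do not claim the lower bound for that smaller class. Higher moments of the marginal law may carry additional information there.

## A Proofs

We write $|\cdot|$ for the Euclidean norm. The first step of the following lemma is the ridge regression identity of Zhdanov and Kalnishkan [16].

**Lemma.** *Let $f_1,\dots,f_d$ be nonrandom and satisfy (3), and put $K=\mathsf Ez_1z_1'$. For every linear $\Theta:\mathbb R^d\to H$, the rule (4) satisfies*
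$$\overline R\le2\,\mathsf E\|\rho X_1-\Theta z_1\|^2+2\tau\|\Theta\|_{\rm HS}^2+\frac2n\log\det(I+K/\tau)+12e^{-n\tau/8}.$$

*Proof.* Let $V_i=AI+\sum_{l=1}^iz_lz_l'$ and
$$\kappa_i=(1+z_i'V_{i-1}^{-1}z_i)^{-1}=\det V_{i-1}/\det V_i.$$
We have $\mathcal L_{i-1}(\Theta)=\min\mathcal L_{i-1}+\|(\Theta-\widehat\Theta_{i-1})V_{i-1}^{1/2}\|_{\rm HS}^2$. Adding one observation and minimizing gives
$$\min\mathcal L_i-\min\mathcal L_{i-1}=\kappa_i\|Y_i-\widehat\Theta_{i-1}z_i\|^2.$$
The sum of these terms over $i\le n+1$ is at most $\mathcal L_{n+1}(\Theta)$. Since $\kappa_i$ and $\widehat\Theta_{i-1}z_i$ are $\mathcal F_i$-measurable, (2) yields
$$\sum_i\mathsf E\,\kappa_i\|\rho X_i-\widehat\Theta_{i-1}z_i\|^2\le(n+1)\mathsf E\|\rho X_1-\Theta z_1\|^2+A\|\Theta\|_{\rm HS}^2+\sum_i\mathsf E(1-\kappa_i).$$
By $1-\kappa\le-\log\kappa$ and Jensen's inequality, the last sum is at most $\log\det(I+K/\tau)$.

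If $\|X_i\|^2\le A$, then $\kappa_i\ge1/2$ by (3). Otherwise the loss of (4) is at most $\|X_i\|^2$, and (2) applies. □

Below, $n\tau$ is always at least a fixed positive power of $n$, so the exponential term is $O(1/n)$.

### Proof of Theorem 1

*Step 1: three families of laws.* Let $J\ge1$ be an integer, let $M\ge J^{\nu+1}$, and let $\gamma>0$ be a small constant. Put
$$\eta=\gamma M^{-1/2},\qquad\lambda=J^{2p_1+1}/M.$$
Then $J\eta\le\gamma$ and $\lambda\le J^{-a}$.

Index the coordinates of $\mathbb R^{1+J}$ from $0$. For $\omega\in\{-1,1\}^J$, let $e=(1,0,\dots,0)'$, $h=(0,\eta\omega')'$ and $u=e+h$. Define $\Sigma$ and $v$ in one of three ways:

| Family | $\Sigma$ | $v$ | $\Sigma v$ |
|---|---|---|---|
| 1 | $I$ | $u$ | $e+h$ |
| 2 | $I$ | $e$ | $e$ |
| 3 | $I-eh'-he'$ | $u$ | $(1-J\eta^2)e$ |

We construct a pair $(Z,Z^+)$ with equal centered marginals of covariance $\Sigma$, such that
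$$\mathsf E(Z^+\mid Z)=\gamma\,\Sigma v\,u'Z. \tag{6}$$

In the bounded case, let $\mu$ be uniform on $\{-1,1\}^{1+J}$. Put $\pi(z)=1$ in families 1 and 2, and $\pi(z)=1-z_0\,h'z$ in family 3. This is a centered density with covariance $\Sigma$. Give the pair the density
$$\pi(z)\,\pi(z^+)\,\{1+\gamma\,(u'z)(v'z^+)\}$$
with respect to $\mu\otimes\mu$. For small $\gamma$, this density and the conditional density of $Z^+$ are at least $1/2$. Both marginals are $\pi$, and (6) holds.

In the Gaussian case, let $\mu$ be standard normal, and take the Gaussian pair with the same covariance matrix. That matrix is within $O(\gamma)$ of the identity in Frobenius norm, and (6) again holds.

For regression, use independent copies $(Z_i,Z_i^+)$ of the pair. For autoregression, use the stationary Markov chain whose consecutive states $(Z_i,Z_i^+)=(Z_i,Z_{i+1})$ have this law.

*Step 2: embedding in $H$.* Let $\phi_0=1$ and $\phi_j(s)=\sqrt2\cos2\pi js$. These functions are fixed by $S$. Define
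$$Tz=2^{-a}\Big(z_0\phi_0+\sqrt\lambda\sum_{j=1}^Jz_j\phi_j\Big),\qquad X_i=TZ_i+\xi_i,\qquad Y_i=TZ_i^++\xi_i^+ .$$
The $\xi_i$ serve only to make $\Gamma$ injective. They are i.i.d. and independent of the $Z$'s. Their coefficients on the remaining trigonometric functions are independent signs, or Gaussians, with positive amplitudes that do not depend on $\omega$. The $\xi_i^+$ are independent copies in regression, and $\xi_i^+=\xi_{i+1}$ in autoregression.

We have $\mathsf E\|TZ\|^2\le1/2$, and $\|TZ\|^2\le1/2$ in the bounded case. The covariance of $TZ$ has rank $J+1$, and its trace on $\phi_0^\perp$ is $4^{-a}J\lambda\le\frac14(J+1)^{1-a}$. Hence (A.1) and (A.3) hold if the amplitudes of $\xi_i$ are small and decrease fast enough.

By (6), model (1) holds with $\beta(s,t)=\gamma\,b(s)g(t)$, where
$$b=2^a\Big(\phi_0+\lambda^{-1/2}\sum_{j=1}^Jh_j\phi_j\Big),\qquad g=T\Sigma v.$$
Here $\|b\|_{p_1}\le C(1+J^{p_1+1/2}\eta\lambda^{-1/2})\le C$. In families 2 and 3, $\|g\|_{p_2}\le C$. In family 1,
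$$\|g\|_{p_2}\le C(1+J^{p_2+1/2}\eta\sqrt\lambda)\le C(1+J^{p+1}/M).$$
So (A.2) holds for small $\gamma$, provided that $J^{p+1}\le M$ in family 1.

Finally, $\Delta f=\gamma\langle T\Sigma u,f\rangle T\Sigma v$ and $S\Delta S=\Delta$. Thus (A.4) holds with $\delta=0$ in families 1 and 3, where the laws are in fact reversible. In family 2,
$$\|\Delta^*-\Delta\|_{\rm HS}\le\eta\sqrt{J\lambda}\le J^{p_1+1}/M.$$

The following choices are therefore admissible:

- Family 1: $M=n$ and $J=\lfloor n\min(r_0,r_1)\rfloor$.
- Family 2, when $n\delta\ge1$: $M=n$ and $J=\lfloor n\min(r_0,r_2)\rfloor$.
- Family 3, when $N<\infty$: $M=n+N$ and $J=\lfloor M^{1/(\nu+1)}\rfloor$.

*Step 3: neighboring laws are close.* Flip one coordinate of $\omega$. In the bounded case, the density of the pair changes by $O(\eta)$ uniformly. In the Gaussian case, its covariance changes by $O(\eta)$ in Frobenius norm. In either case the Kullback divergence between the two laws of the pair is at most $C\eta^2$. The divergence between the marginals is no larger, and it vanishes in families 1 and 2.

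Let $\mathcal D$ consist of all the $Z$- and $\xi$-components of the observations except $Z_{n+1}$. By the chain rule, the divergence between the two laws of $\mathcal D$ is at most $CM\eta^2=C\gamma^2$. For small $\gamma$, Pinsker's inequality bounds their total variation distance by $1/2$. As in Assouad's lemma [17], any estimate of $\omega_j$ based on $\mathcal D$ is then wrong with probability at least $1/4$, on average over $\omega$.

*Step 4: from prediction to signs.* We have $\langle\rho X_{n+1},\phi_0\rangle=c_0\,u'Z_{n+1}$, where $c_0\ge c$ does not depend on $\omega$. For a predictor with finite risk, write $\langle\widehat Y,\phi_0\rangle=c_0F(\mathcal D,Z_{n+1})$.

Let $q$ be the conditional $\mu$-density of $Z_{n+1}$ given $\mathcal D$. The event $\mathcal E=\{|u'Z_n|\le4\}$ has probability at least $7/8$, and on it
$$\int q^{-2}\,d\mu\le C. \tag{7}$$
In the bounded case, (7) follows from $q\ge1/2$. In the Gaussian case, the conditional mean has norm $O(\gamma)$ on $\mathcal E$, and the conditional covariance is within $O(\gamma)$ of $I$ in Frobenius norm. In its eigenbasis, with means $m_j$ and variances $s_j^2$, the integral equals
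$$\prod_j\frac{s_j^3}{(3s_j^2-2)^{1/2}}\exp\frac{3m_j^2}{3s_j^2-2}\le\exp\Big(C\sum_j\{m_j^2+(s_j^2-1)^2\}\Big),$$
which gives (7).

Put $\widehat h_0=0$ and $\widehat h_j=\int F(\mathcal D,z)z_j\,d\mu(z)$ for $j\ge1$, with value zero if the integral does not exist. These are functions of $\mathcal D$ alone. On $\mathcal E$ the integrals exist almost surely, by (7) and Hölder's inequality. With $\ell(z)=(\widehat h-h)'z$, the same inequality gives
$$|\widehat h-h|^2=\int(F-u'z)\,\ell\,d\mu\le\Big(\int(F-u'z)^2q\,d\mu\Big)^{1/2}\Big(\int\ell^4d\mu\Big)^{1/4}\Big(\int q^{-2}d\mu\Big)^{1/4}.$$
Since $\int\ell^4d\mu\le3|\widehat h-h|^4$, the conditional risk on $\mathcal E$ is at least
$$c\,|\widehat h-h|^2\ge c\,\eta^2\,\#\{j\ge1:\operatorname{sign}\widehat h_j\ne\omega_j\}.$$
By Step 3, the risk averaged over $\omega$ is at least $c\,\eta^2J(1/4-1/8)$, which is of order $J/M$.

The three families thus give $\mathcal R\ge c\min(r_0,r_k)$ for $k=1,2,3$. The excluded cases need no further argument: $r_2<1/n\le\min(r_0,r_1)$ if $n\delta<1$, and $r_3=0$ if $N=\infty$. Since $r\le\sum_{k=1}^3\min(r_0,r_k)$, the theorem follows. □

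### Proof of Theorem 2

Put $\Gamma_D=\Pi\Gamma\Pi$ and $G_0=\Gamma_D+\tau P$. By (A.2),
$$\mathsf E\|\rho(I-\Pi)X_1\|^2\le\|\rho(I-\Pi)\|_{\rm HS}^2\le D^{-2p_1}\le\tau. \tag{8}$$
Condition (A.3) gives $\lambda_j\le(j/2)^{-a}$. By the min-max principle, the $(2j-1)$-th eigenvalue of $K_0=P^{-1/2}\Gamma_DP^{-1/2}$ is at most $j^{-2p_1}\lambda_j\le Cj^{-\nu}$. Hence
$$\operatorname{tr}(\Gamma_DG_0^{-1})\le\log\det(I+K_0/\tau)\le C\tau^{-1/\nu}. \tag{9}$$

*Step 1: Basis I.* Suppose that $r_0\le\tau\le1$. Apply the Lemma with $\Theta z_1=\rho\Pi X_1$. Then $\|\Theta\|_{\rm HS}\le1$ and $K=K_0$, so (8) and (9) give $\overline R\le C\tau$.

Steps 2–5 prove the same bound for Basis II whenever $\max(r_1,r_2,r_3)\le\tau\le1$. With $J=\lceil n\tau\rceil$, this condition implies
$$J^{p_1}w_J\ge1/\tau,\qquad N\tau\ge\tau^{-1/\nu}. \tag{10}$$

*Step 2: the orders add.* Suppose the first $j-1$ coordinates of $f\in\mathbb R^D$ vanish. Then
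$$f'Gf\le|W^{-1}f|\,|WGf|\le\frac{|P^{1/2}f|\,|WGf|}{j^{p_1}w_j}\le\frac{f'Qf}{2j^{p_1}w_j}.$$
Whatever the matrix $G$, the min-max principle therefore gives $2\theta_j\le(j^{p_1}w_j)^{-1}$. For $j\le J$ we have $w_J/w_j\le(J/j)^{p_2}$. By (10),
$$2\theta_j\le\tau(J/j)^p\quad(j\le J),\qquad\theta_j\le\tau\quad(j>J). \tag{11}$$

*Step 3: the estimated covariance is not too small.* Let $\Omega=\{G\succeq G_0/2\}$. We claim that
$$\mathsf P(\Omega^c)\le C\tau. \tag{12}$$
Only $N<\infty$ needs proof. We use the matrix Chernoff inequality [18]. For independent $D\times D$ matrices $0\preceq U_i\preceq RI$, and $m=\lambda_{\min}(\sum\mathsf EU_i)$, it gives
$$\mathsf P\Big\{\lambda_{\min}\Big(\sum U_i\Big)\le2m/3\Big\}\le De^{-m/(18R)}.$$
Take $L=8\log(48/\tau)$, $\widetilde x_i=\Pi\widetilde X_i$ and
$$U_i=G_0^{-1/2}\big(\widetilde x_i\widetilde x_i'\,\mathbf 1\{\|\widetilde X_i\|^2\le L\}+\tau P\big)G_0^{-1/2}.$$
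Then $R=1+L/\tau$ is admissible, and $\mathsf EU_i\succeq\frac34I$ by (2). Also $G_0^{-1/2}GG_0^{-1/2}\succeq N^{-1}\sum U_i$. By (10),
$$\mathsf P(\Omega^c)\le D\exp\Big\{-\frac{\tau^{-1/\nu}}{24(1+L)}\Big\}\le C\tau.$$

*Step 4: a nearby kernel with bounded penalty.* For an operator $B:H\to\mathbb R^D$ and a positive matrix $V$, write $\|B\|_V=\|V^{1/2}B\|_{\rm HS}$. Set
$$B=\Pi\rho^*,\qquad\widetilde B=G^{-1}\Pi\Delta^*.$$
Condition (A.2) gives $\|B\|_P\le1$. The penalty $\|B\|_Q$ may be large, so we compare the estimator with $\widetilde B$ instead.

Since $\Delta^*=\Gamma\rho^*$,
$$G(\widetilde B-B)=\Pi\Gamma(I-\Pi)\rho^*+(\Gamma_D-\widehat\Gamma)B-\tau PB.$$
Consider the squared $G_0^{-1}$-norms of the three terms. The first is at most $\tau$, by (8) and $\|G_0^{-1/2}\Pi\Gamma^{1/2}\|\le1$. The third is at most $\tau\|B\|_P^2\le\tau$. The second term is a centered empirical mean. With $x=\Pi X_1$, its expected squared norm is at most
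$$\frac1N\,\mathsf E\big(x'G_0^{-1}x\,\|X_1\|^2\big)\le\frac3N\operatorname{tr}(\Gamma_DG_0^{-1})\le C\tau.$$
Here we used boundedness or the Gaussian fourth moment formula, followed by (9) and (10).

On $\Omega$ we have $G^{-1}\preceq2G_0^{-1}$. Hence
$$\mathsf E\,\mathbf 1_\Omega\|\widetilde B-B\|_G^2\le C\tau. \tag{13}$$
As $G\succeq\tau P$, it follows that $\mathsf E\,\mathbf 1_\Omega\|\widetilde B\|_P^2\le C$.

We now use reversibility. By (A.4), $\Delta^*=S\rho\Gamma S+E$ with $\|E\|_{\rm HS}\le\delta$. The operator $S$ is bounded on $H^{p_2}$, and $\|\Gamma\|\le1$. Thus (A.2) and the definition of $W$ give
$$\|WG\widetilde B\|_{\rm HS}=\|W\Pi\Delta^*\|_{\rm HS}\le\|W\Pi S\rho\|_{\rm HS}+1\le C.$$
Together, these bounds show that
$$\mathsf E\,\mathbf 1_\Omega\|\widetilde B\|_Q^2\le C. \tag{14}$$

*Step 5: the risk.* Condition on the unpaired curves. Let $F$ be the matrix with columns $f_1,\dots,f_d$, and define $\Theta$ by $\Theta^*=F'Q\widetilde B$. Then $F\Theta^*$ is the $Q$-orthogonal projection of $\widetilde B$ onto the retained vectors. By (11),
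$$\|\Theta\|_{\rm HS}\le\|\widetilde B\|_Q,\qquad\|\widetilde B-F\Theta^*\|_G^2\le\tau\|\widetilde B\|_Q^2.$$
On $\Omega$ we have $\Gamma_D\preceq2G$. With (8), the conditional approximation error therefore satisfies
$$\mathsf E\|\rho X_1-\Theta z_1\|^2\le2\tau+4\|B-F\Theta^*\|_G^2\le2\tau+8\|\widetilde B-B\|_G^2+8\tau\|\widetilde B\|_Q^2.$$
Also $K_{jj}\le2\theta_j$ on $\Omega$. Hadamard's inequality and (11) give
$$\log\det(I+K/\tau)\le\sum_{j=1}^J\log\{1+(J/j)^p\}\le(1+p)J\le Cn\tau.$$

Off $\Omega$, apply the Lemma with $\Theta=0$. Since $\operatorname{tr}K\le1$ and $n\tau\ge1$, the resulting bound is at most $16$.

Averaging over the unpaired curves and using (12)–(14), we obtain $\overline R\le C\tau$. With (5), this proves the first assertion.

*Step 6: adaptation.* Consider the bounded case. Run the rules (4) for both bases (Basis I only if $N=0$), all $p_1,p_2\le\bar p$, and all powers of two $\tau\in[1/n,1]$ and $\delta'\in[1/n,2]$. There are $k\le C\log^2(2n)$ rules.

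Rounding $\delta$ up to the grid replaces $r_2$ by at most $2\max(r_2,1/n)$. By Steps 1–5, one of the rules therefore has $\overline R\le Cr$. Project all predictions onto the unit ball, which does not increase their errors.

For $\|y\|\le1$, the function $x\mapsto\exp(-\|y-x\|^2/8)$ is concave on the unit ball. The exponentially weighted mean of the rules thus has cumulative squared loss at most $8\log k$ above that of each rule [19, Proposition 3.1]. Take expectations and subtract $\sum_i\mathsf E\|\varepsilon_i\|^2$. The combined rule satisfies
$$\overline R\le Cr+\frac{8\log k}{n+1}\le Cr,$$
and (5) applies to it. □

### Proof of Theorem 3

Let $(f_j)$ be an orthonormal basis of $\mathcal H_\Gamma$ with $\langle\Gamma f_j,f_k\rangle=\vartheta_j\mathbf 1\{j=k\}$. Put $J=\lfloor n^{1/(\sigma+1)}\rfloor$.

*Upper bound.* The norm of $\mathcal H_\Gamma$ dominates that of $H$, so (3) holds. For $b_k=\rho^*\psi_k$, symmetry gives $\Gamma b_k=\rho\Gamma\psi_k$. Hence $\sum_k\|b_k\|_{\mathcal H_\Gamma}^2\le2$ by (A.2).

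Apply the Lemma with $f_1,\dots,f_J$ and $\tau=n^{-\sigma/(\sigma+1)}$. Let $\Theta$ consist of the first $J$ coefficients of each $b_k$. Then $\|\Theta\|_{\rm HS}^2\le2$, the approximation error is at most $2\vartheta_{J+1}\le C\tau$, and
$$\log\det(I+K/\tau)=\sum_{j\le J}\log(1+\vartheta_j/\tau)\le CJ.$$
By (5), the risk is $O(\tau)$.

*Lower bound.* Use the Gaussian family 1 from the proof of Theorem 1, with $M=n$ and the present $J$. The Gaussian construction needs only $|h|\le\gamma$, which holds since $J\le n$. Replace the embedding by
$$Tz=\sum_{j=0}^Jz_j\,\vartheta_{j+1}^{-1/2}\,\Gamma f_{j+1},\qquad\xi_i\sim\mathcal N(0,\Gamma-TT^*).$$
The vectors $\vartheta_j^{-1/2}\Gamma^{1/2}f_j$ are orthonormal in $H$. Hence $\Gamma-TT^*\succeq0$, and $\langle\xi_i,f_j\rangle=0$ for $j\le J+1$.

The curves have covariance $\Gamma$, and $\Delta=\Delta^*$. The kernel is
$$\beta(s,t)=\gamma\,b(s)(\Gamma b)(t),\qquad b=\sum_{j=0}^Ju_j\vartheta_{j+1}^{-1/2}f_{j+1}.$$
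It satisfies (A.2) for small $\gamma$, because
$$\|b\|_{p_1}\|\Gamma b\|_{p_2}\le\|b\|_{\mathcal H_\Gamma}^2\le\vartheta_1^{-1}+J\eta^2/\vartheta_{J+1}\le C.$$
Finally, $\langle\rho X_{n+1},f_1\rangle=\gamma\vartheta_1^{1/2}u'Z_{n+1}$ and $\|f_1\|\le1$. Steps 3 and 4 of the proof of Theorem 1, with $f_1$ in place of $\phi_0$, give the lower bound $cJ/n$. □
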